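# Capacitated Facility Location: Short Proofs on Flow Cover Separation and Effective Capacity Facets

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Aardal's theorem that, for equal capacities and a fixed client set, the flow cover inequalities of the capacitated facility location problem can be separated in polynomial time. The proof fixes the size of the cover and sorts the depots. It needs no reformulation, no divisibility assumption, and no constraint on the point to be separated.

We also shorten Aardal's constructive argument for two necessary facet conditions for the effective capacity inequalities, replacing five case computations by one comparison. For completeness we prove the whole facet characterization of Aardal, Pochet and Wolsey, under its spare-capacity hypothesis and three nondegeneracy assumptions. We show that none of the three can be dropped.

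**Key words:** Facility location; Flow covers; Separation; Facets.

---

Flow cover inequalities go back to Padberg, Van Roy and Wolsey (1985), who also studied the case of equal capacities. For the capacitated facility location (CFL) problem, Aardal, Pochet and Wolsey (1995) generalized them to effective capacity (EC) inequalities and described the resulting facets by five conditions. Aardal (1998) then studied separation. Her main theorem, Theorem 8 in the preprint whose numbering we use, states that flow cover separation is polynomial when the capacities are equal and the client set is fixed. She also showed how to strengthen an EC inequality that fails the first or the fourth facet condition.

Aardal's proof of the separation theorem assumes that the demand of the client set is not a multiple of the capacity. It introduces two rounding parameters and rewrites the problem as a cardinality-constrained program. An estimate based on the linear relaxation then shows that the cardinality constraint can be dropped, which leaves a threshold rule. Related rules are known in network design, see Atamtürk and Rajan (2002) and the survey by Atamtürk and Günlük (2017).

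We fix the cardinality instead, and all these steps become unnecessary. Fixing a cardinality and choosing the largest weights is a standard device. As we recall, Atamtürk, Gómez and Küçükyavuz (2016) use it for other constant-capacity flow cover inequalities, and its application here may be folklore. We know of no shorter proof of the theorem.

Section 1 contains the notation. Section 2 treats the EC inequalities. The facet conditions there are those of Aardal et al., and the idea of deleting clients is Aardal's; our simplification lies in the verification. The sufficiency proof uses the usual indirect method (Nemhauser and Wolsey (1988)), and we claim no novelty for it. Section 3 proves the main theorem. It does not use Section 2 and can be read directly after Section 1.

## 1 Problem Formulation

Let $M$ be a finite set of depots with capacities $m_j>0$, and $N$ a finite set of clients with demands $d_k>0$. All data are rational. The variable $v_{jk}$ is the flow on the arc $(j,k)$, and $y_j$ indicates whether depot $j$ is open. We write
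$$m(J)=\sum_{j\in J}m_j,\qquad d(S)=\sum_{k\in S}d_k,\qquad v_j(S)=\sum_{k\in S}v_{jk},\qquad x^+=\max(x,0).$$
The feasible set $X$ consists of all $(v,y)$ with $v\ge 0$, $y\in\{0,1\}^M$ and
$$\sum_{j\in M}v_{jk}=d_k\quad(k\in N),\tag{1}$$
$$v_j(N)\le m_jy_j\quad(j\in M).\tag{2}$$
Aardal's formulation also contains the bounds $v_{jk}\le d_ky_j$ and some aggregate variables and constraints. These are redundant for $X$.

For $K\subseteq N$, a set $J\subseteq M$ is a *cover* if $\lambda=m(J)-d(K)>0$. Its *flow cover inequality* is
$$\sum_{j\in J}\Big[v_j(K)+(m_j-\lambda)^+(1-y_j)\Big]\le d(K).\tag{3}$$

## 2 The Effective Capacity Inequalities

Choose $J\subseteq M$, $K\subseteq N$, and a nonempty set $K_j\subseteq K$ for each $j\in J$. In this section we put
$$\bar m_j=\min(m_j,d(K_j)),\qquad \lambda=\sum_{j\in J}\bar m_j-d(K),\qquad \rho_j=(\bar m_j-\lambda)^+ .$$
The *EC inequality* is
$$\sum_{j\in J}v_j(K_j)+\sum_{j\in J}\rho_j(1-y_j)\le d(K).\tag{4}$$
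Define
$$Q=\{j\in J:\bar m_j<m_j\},\quad L=J\setminus Q,\quad J^+=\{j\in J:\rho_j>0\},\quad K_0=K\setminus\bigcup_{q\in Q}K_q .$$

Call an arc *outer* if it enters $K$ but does not occur in (4). Let $E$ be the set of outer arcs and $v(E)$ their total flow. By (1), the slack of (4) on $X$ is
$$s(v,y)=v(E)-\sum_{j\in J}\rho_j(1-y_j).$$
A point of $X$ is *tight* if $s=0$. The following lemma is the usual validity argument for flow covers, with the equality cases recorded.

**Lemma 1** *If $\lambda\ge0$, then (4) is valid for $X$. If $\lambda>0$, every tight point is of one of two types:*

*(a) all depots in $J^+$ are open and $v(E)=0$;*

*(b) exactly one depot $r\in J^+$ is closed, and $v_j(K_j)=\bar m_j$ for all $j\in J\setminus\{r\}$.*

*Proof.* Let $C$ be the set of closed depots in $J^+$. If $C=\emptyset$, then $s=v(E)$. Otherwise, substituting $d(K)=\sum_{j\in J}\bar m_j-\lambda$ in (4) gives
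$$s=(|C|-1)\lambda+\sum_{j\in J\setminus C}\big(\bar m_j-v_j(K_j)\big),$$
and every term is nonnegative. ∎

At a point of type (b), each $q\in Q\setminus\{r\}$ is therefore the sole supplier of $K_q$, and each $j\in L\setminus\{r\}$ ships nothing outside $K_j$.

**Theorem 2** (Aardal et al. (1995); Theorem 4 in Aardal (1998).) *Let $\lambda>0$ and $m(M)>d(N)+m_r$ for all $r\in J$. Assume that*
$$J\ne M,\qquad J^+\neq\emptyset,\qquad K_q\ne K\ \text{ for all } q\in Q.\tag{5}$$
*Then (4) defines a facet of $\operatorname{conv}(X)$ if and only if*

*(C1) the sets $K_q$, $q\in Q$, are pairwise disjoint;*

*(C2) $K_j=K$ for all $j\in L$;*

*(C3) $K_0\ne\emptyset$;*

*(C4) $Q\subseteq J^+$;*

*(C5) if $|Q|\le1$, then $L\cap J^+\ne\emptyset$.*

Throughout the proof, fix a depot $i\in M\setminus J$. Let $x^\circ\in X$ be the point with all depots open and $v_{jk}=d_km_j/m(M)$. It has positive flow on every arc. In particular $s(x^\circ)>0$, so (4) defines a proper face. This face is a facet exactly when every affine function vanishing at all tight points is a multiple of $s$ on $X$.

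*Proof of necessity.* Suppose that (4) defines a facet. We first observe:

(∗) *If an affine function $g$ vanishes at all tight points, and $y_p$ does not occur in $g$ for some $p\in J^+$, then $g(x^\circ)=0$.*

Indeed, $g=\alpha s$ on $X$. By the capacity hypothesis, $X$ contains two points that differ only in $y_p$. They have the same value of $g$ and different values of $s$, so $\alpha=0$.

Taking $g=v_{jk}$ in (∗) shows that each outer arc carries flow at some tight point, which must be of type (b). If one of (C1), (C2), (C4), (C5) fails, we find an outer arc that carries no flow at any such point.

*Conditions (C1) and (C4).* If either fails, some client $k$ lies in two of the sets $K_q$, $q\in Q$, or in one with $q\notin J^+$. Whichever $r\in J^+$ is closed, $k$ has a sole supplier in $Q\setminus\{r\}$. Hence $(i,k)$ carries no flow.

*Condition (C2).* Let $j\in L$ and $k\in K\setminus K_j$. Depot $j$ is either closed or ships nothing outside $K_j$. Hence $(j,k)$ carries no flow.

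*Condition (C5).* If it fails, then $J^+=Q=\{q\}$, so $q$ is closed at every point of type (b). Hence $(q,k)$ carries no flow for $k\in K\setminus K_q$.

*Condition (C3).* If it fails, the sets $K_q$ partition $K$ by (C1), and $|Q|\ge2$ by (5). Fix $q\in Q$, let $E_q$ be the set of outer arcs entering $K_q$, and put $g=v(E_q)-\rho_q(1-y_q)$. At a tight point with $q$ open, both terms of $g$ are zero. At a tight point with $q$ closed, (C4) gives type (b) with $r=q$. All outer flow then enters $K_q$, so $g=s=0$. But $g(x^\circ)>0$, which contradicts (∗) with $p\in Q\setminus\{q\}$. ∎

*Proof of sufficiency.* Assume (C1)–(C5). Then $m(L)=d(K_0)+\lambda$, so $L\ne\emptyset$, and no outer arc leaves $L$. Let
$$g=\sum_{j,k}\alpha_{jk}v_{jk}+\sum_j\beta_j(1-y_j)+\gamma$$
vanish at all tight points.

*Step 1: arcs that are not outer.* Open all depots. Let each $q\in Q$ serve $K_q$, and let the depots of $L$ serve $K_0$ in proportion to their capacities. Divide each demand outside $K$ among all depots in proportion to their remaining capacities. This point is tight, and every depot has spare capacity.

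We can therefore move a little of the flow into any client to any non-outer arc entering that client, and stay tight. So $\alpha_{jk}$ is constant over the non-outer arcs entering $k$. After subtracting multiples of (1) from $g$, we may assume that $\alpha_{jk}=0$ outside $E$. Then $\gamma=0$.

*Step 2: outer arcs.* For $r\in J^+$ put
$$S_r=K\setminus\bigcup_{q\in Q\setminus\{r\}}K_q,\qquad T_r=(M\setminus J)\cup(Q\setminus\{r\}).$$
All arcs in $T_r\times S_r$ are outer, and $d(S_r)-m(L\setminus\{r\})=\rho_r>0$.

Close only $r$. Let each $q\in Q\setminus\{r\}$ serve $K_q$. Let each depot of $L\setminus\{r\}$ ship its whole capacity to $S_r$, in proportion to the demands. Divide every unmet demand in $N$ among the depots of $T_r$, in proportion to their remaining capacities. Then $v(E)=\rho_r$, so the point is tight. Every arc of $T_r\times S_r$ carries flow, and every depot of $T_r$ has spare capacity because $m(M)-m_r>d(N)$.

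Two small changes keep this point tight:

(i) For $(j,k)\in T_r\times S_r$, move flow from $(i,k)$ to $(j,k)$. This gives $\alpha_{jk}=\alpha_{ik}$.

(ii) For $h\in L\setminus\{r\}$ and $k,k'\in S_r$, move equal amounts from $(h,k)$ to $(i,k)$ and from $(i,k')$ to $(h,k')$. This gives $\alpha_{ik}=\alpha_{ik'}$.

Every outer arc $(j,k)$ occurs in (i) for some $r$. If $k\in K_q$ with $q\in Q$, take $r=q$. If $k\in K_0$, take any $r\in J^+\setminus\{j\}$, which exists by (C4) and (C5).

By (ii), $\alpha_{ik}$ is constant on $K$. Indeed, if $Q\ne\emptyset$, the sets $S_q$, $q\in Q$, cover $K$ and all contain $K_0\neq\emptyset$. If $Q=\emptyset$, then $S_r=K$, and $|L|\ge2$ because $\lambda>0$. Thus all outer arcs have the same coefficient $\alpha$.

*Step 3: depots.* We now have $g-\alpha s=\sum_{j\in M}\beta'_j(1-y_j)$ for some numbers $\beta'_j$. If $m(M)-m_j<d(N)$, then $y_j=1$ throughout $X$. Otherwise there is a tight point at which only $j$ is closed, which forces $\beta'_j=0$.

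For $j\in J^+$, such a point was built in Step 2. For $j\notin J^+$, we have $j\notin Q$ and $m(L\setminus\{j\})\ge d(K_0)$. Let each $q\in Q$ serve $K_q$, let $L\setminus\{j\}$ serve $K_0$, and serve $N\setminus K$ from the remaining capacity of $M\setminus\{j\}$. Hence $g=\alpha s$ on $X$. ∎

**Remark:** Assumptions (5) are not listed in Aardal's statement, although her notation $J\subset M$ may be meant to include the first. None of them can be dropped.

- *The assumption $J\neq M$.* Take three depots of capacity 3 and clients $a,b$ with demands $4,1$. By Theorem 2, the choice $J=\{1,2\}$, $K=K_1=K_2=\{a\}$ gives the facet $v_{3a}\ge(1-y_1)+(1-y_2)$. The choice $J=M$, $K=K_1=K_2=\{a,b\}$, $K_3=\{b\}$ gives the same facet and fails (C4).
- *The assumption $J^+\ne\emptyset$.* Take four depots of capacity 3, one client $a$ with demand 4, $J=\{1,2,3\}$ and $K=\{a\}$. Then (4) says $v_{4a}\ge0$. There is only one outer arc, so Steps 1 and 3 show that this is a facet. It fails (C5).
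- *The assumption $K_q\ne K$.* Under the other hypotheses, let $Q=\{q\}$, $K_j=K$ for all $j\in J$, and $0<m(L)<d(K)$. Then $J^+=\{q\}$ and $E=T_q\times S_q$, so Steps 1–3 show that (4) is a facet. It fails (C3) and (C5).

We turn to the strengthening of inequalities that fail (C1) or (C4). Call a client *removable* if it lies in two of the sets $K_q$, $q\in Q$, or in one with $q\notin J^+$. The next result needs neither (5) nor the capacity hypothesis.

**Proposition 3** *Let $\lambda>0$ and let $R$ be any set of removable clients. Put $K'=K\setminus R$ and $K'_j=K_j\setminus R$, and compute $\bar m'_j,\lambda',\rho'_j$ from these sets. Then $\rho'_j\ge\rho_j$ for all $j\in J$. If $\lambda'\ge0$, the inequality*
$$\sum_{j\in J}v_j(K'_j)+\sum_{j\in M}v_j(R)+\sum_{j\in J}\rho'_j(1-y_j)\le d(K)\tag{6}$$
*is valid and dominates (4). The condition $\lambda'\ge0$ holds whenever (C2) holds and $m(L)\ge d(K_0)$.*

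*Proof.* Only $j\in J^+$ needs checking, and for such $j$
$$\rho_j=d(K)-\sum_{h\in J\setminus\{j\}}\bar m_h .$$
Deleting $R$ lowers the first term by $d(R)$. It lowers the sum by at least $d(R)$, since every client of $R$ lies in some $K_q$ with $q\in Q\setminus\{j\}$. Hence $\rho'_j\ge\rho_j$.

Inequality (6) is the sum of the new EC inequality and equations (1) for $k\in R$. If $\lambda'\geq 0$, depots with $K'_j=\emptyset$ contribute nothing to the former, and Lemma 1 gives validity. Every coefficient of $v_{jk}$ or $1-y_j$ in (6) is at least the corresponding one in (4).

Finally, $K_0\subseteq K'$ and $\sum_{q\in Q}\bar m'_q\ge d(K'\setminus K_0)$. Under the last two hypotheses, $\sum_{j\in L}\bar m'_j\ge\min(m(L),d(K'))\ge d(K_0)$. Adding these gives $\lambda'\ge0$. ∎

If $R\ne\emptyset$ and $J\ne M$, the domination is strict, since $v_{ik}$ gains coefficient one for $i\notin J$ and $k\in R$.

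Proposition 3 contains both of Aardal's constructions, whose computations take (C2) for granted. For (C1), she deletes the clients in the intersections and assumes $m(L)>d(K_0)$. For (C4), she deletes the sets $K_q$ with $\bar m_q\le\lambda$ and assumes (C1), which gives $m(L)-d(K_0)=\lambda>0$.

## 3 Separation of the Flow Cover Inequalities

To *separate* a family of inequalities at a point $(v^*,y^*)$ is to find a member that the point violates, or to determine that there is none. We now prove the main theorem.

**Theorem 4** (Theorem 8 in Aardal (1998).) *Let $m_j=m$ for all $j\in M$, and let $K\subseteq N$ be given. The flow cover inequalities (3) can be separated in polynomial time at any rational point $(v^*,y^*)$. If some are violated, a most violated one is found.*

*Proof.* Fix $t\le|M|$ with $tm>d(K)$. All sets $J$ of size $t$ are covers with the same excess $\lambda=tm-d(K)$. The summands
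$$w_j=v^*_j(K)+(m-\lambda)^+(1-y^*_j)$$
of (3) therefore do not depend on which such $J$ is chosen, and the left-hand side is maximized by the $t$ depots with the largest $w_j$. Do this for each $t$, using at most $|M|$ sorts, and compare the results with $d(K)$. ∎

The following two remarks are not needed for the theorem. They show that nothing delivered by Aardal's algorithm is lost.

**Remark:** When $d(K)/m$ is not an integer, Aardal's reformulated problem searches the family
$$\sum_{j\in J}\big(v_j(K)-ry_j\big)\le d(K)-rl,\qquad |J|\ge l,\tag{7}$$
where $l=\lceil d(K)/m\rceil$ and $r=d(K)-m(l-1)$. It agrees with (3) for $|J|=l$, but can be stronger for larger $J$. For example, take three depots of capacity 2 and one client of demand 3. The point with all flows equal to 1 and all $y_j=\frac12$ satisfies every inequality (3), but violates (7) for $J=M$. The proof of Theorem 4 separates (7) as well, with weights $w_j=v_j^*(K)-ry_j^*$ and right-hand side $d(K)-rl$.

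**Remark:** Once the sums $v_j^*(K)$ are known, $O(|M|)$ arithmetic operations suffice. To maximize a sum of fixed weights over sets of size at least $t$, take the $t$ largest weights and all remaining positive ones. The $t$ largest of $n$ numbers can be found with $O(n)$ operations (Blum et al. (1973)), so one selection handles (7). For (3), let $t_0$ be the smallest size of a cover. Every larger cover has $\lambda>m$, and hence weights $w_j=v_j^*(K)$. One selection then handles $|J|=t_0$, and a second handles $|J|\ge t_0+1$.

## 4 Concluding Remarks

Equal capacities enter the proof of Theorem 4 only because they let the size of a cover determine its excess. If there are $p$ distinct capacities, fix how many depots of each capacity belong to $J$. This again determines $\lambda$, and one takes the largest weights within each class. There are at most $(|M|+1)^p$ choices, so separation for a given client set is polynomial for every fixed $p$. We make no claim about the problem in which the client set must also be chosen.
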